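# Dominant Strategies without Test Data: Relating Covariate Shift Correction to Model Revision

Claude

*Autonomous unpublished manuscript*

## Abstract

A misspecified model is usually adapted to covariate shift by reweighing the training examples to resemble an unlabelled test sample. An alternative is to revise the model, and learn from training data alone one predictor that competes with the model class on every plausible test distribution. We prove that the second approach is possible whenever the first is. This holds for every bounded loss, every model class, and any prior knowledge about the shift and the misspecification.

Suppose some method corrects the shift, for all training distributions, using $n$ labelled training examples and $m$ unlabelled test points. Then $n(m/\delta)^{O(d)}$ labelled training examples, further unlabelled training inputs, and no test data suffice to match its guarantee on all test distributions simultaneously, up to $O(\delta)$ in weighted loss. Here $d=\delta^{-2}$ in general, and $d=\min\{r,\delta^{-2}\}$ for convex losses on $r$-dimensional predictions. We also show that this exponent is optimal up to a constant factor.

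## 1. Introduction

A predictor is often trained on one population and used on another. A prognostic model built from a national registry, for instance, may be sent to many hospitals, each with its own mix of patients. If the model class is misspecified, the best model differs from hospital to hospital. The usual remedy is for each hospital to supply unlabelled records, from which the training data are reweighed and the model is refitted. It would be more useful to send every hospital the same predictor, knowing that none could gain much by refitting.

Wen, Yu & Greiner (2014) cast this as a game between a learner, who picks a model, and an adversary, who reweighs the training distribution. They call a model a *dominant strategy* if it is optimal against every move of the adversary, and they make its existence the criterion for whether reweighing is needed. In their experiments, the evidence against a dominant strategy disappeared when a linear model was replaced by a kernel model. They concluded that model revision can be an alternative to covariate shift correction.

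This paper asks whether it always is. With infinite data the question is trivial, since the Bayes predictor is optimal under every shift. But the Bayes predictor usually cannot be learned, whereas shift correction often succeeds with modest samples. The question is therefore:

> If a finite unlabelled test sample suffices to correct covariate shift, can a dominant strategy be learned from finitely many training examples, with no test sample?

We make two contributions.

First, the answer is yes, provided the learned predictor may lie outside the model class (Theorem 3). The correction method is treated as a black box. We do not assume that the density ratio can be estimated, or that the model class, the adversary or the true conditional distribution has bounded complexity.

Second, we determine the worst-case price. Giving up $m$ test points multiplies the number of labelled examples by a power of $m/\delta$. The power is $\Theta(\min\{r,\delta^{-2}\})$, where $r$ is the dimension of the *prediction* and $\delta$ is the accuracy (Theorems 3 and 5). For regression with a bounded convex loss, and for classification with a fixed number of classes, the price is thus polynomial. For multilabel prediction, $\mathrm{poly}(1/\delta)$ test points can be worth $\exp(\Omega(\delta^{-2}))$ labelled examples.

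These results concern sample size. We make no claim about running time.

## 2. Related Work

Our starting point is the game of Wen et al. (2014), which builds on White (1981) and Shimodaira (2000). Correction methods that use a test sample include kernel mean matching (Huang et al., 2007) and direct density ratio estimation (Sugiyama et al., 2008). Later work has determined when weighting helps in particular families, such as kernel regression (Ma et al., 2023; Gogolashvili et al., 2023) and regular parametric models (Ge et al., 2024). Hanneke & Kpotufe (2019) study the value of target data for classes defined by transfer exponents.

Ben-David & Urner (2014) asked whether more source data can make up for missing target data. They showed that it can for nearest neighbour rules, in a setting where the labelling function itself is learnable, and that proper learners may need target data. Ben-David & Urner (2012) showed that correction can be impossible even with a test sample.

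The closest positive results come from multicalibration and multi-group learning. Kim et al. (2022) construct one target-independent predictor that competes with propensity scoring over a given class of propensity functions. Rothblum & Yona (2021) and Tosh & Hsu (2022) compete with a model class on every group in a family of bounded complexity. Ardeshir et al. (2026) and Bergam et al. (2026) study the group-realizable case, and Hu & Peale (2023) characterize realizable multicalibration by a joint dimension of two classes. Stavropoulos (2026) uses multiaccuracy to sharpen discrepancy bounds under shift. These works start from a complexity measure or a structural assumption. We start only from the existence of some correction method, and we know of no earlier reduction of this generality.

Several of our tools are borrowed. Lemma 6 is an energy-increment argument, in the manner of regularity and leakage simulation lemmas (Trevisan et al., 2009; Jetchev & Pietrzak, 2014; Dwork & Tankala, 2025) and pinning lemmas (Montanari, 2008; Raghavendra & Tan, 2012). We also use the fractional Helly theorem (Kalai, 1984). The lower bound uses a Reed–Solomon code and a standard random embedding of $\ell_2$ into $\ell_1$. The main new step is Lemma 7.

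## 3. Covariate Shift Correction as a Game

Let $\mathcal X$ and $\mathcal Y$ be the input and label spaces. We take them to be countable to avoid measurability issues; no upper bound depends on their size. Predictions lie in a compact metric space $\mathcal T$, and the loss $l:\mathcal T\times\mathcal Y\to[0,1]$ is continuous in the prediction. A *predictor* $f$ assigns a distribution on $\mathcal T$ to each input, and $l(f(x),y)$ denotes the expected loss.

The loss has *convex dimension* $r\ge1$ if $\mathcal T$ is a convex subset of $\mathbb R^r$ and every $l(\cdot,y)$ is convex. Otherwise we put $r=\infty$. For bounded squared, hinge and logistic losses, $r=1$. For the 0–1 loss with $r+1$ classes, take $\mathcal T$ to be the probability simplex.

A *scenario* is a triple $\sigma=(w,p,h)$. It consists of a reweighing function $w:\mathcal X\to[0,1]$, a conditional distribution $p(y|x)$, and a competing predictor $h$. Given a training marginal $P$, the *overlap* is $P(w)=\sum_xP(x)w(x)$ and the test marginal is $P_w=wP/P(w)$. Overlap at least $\delta$ implies a density ratio of at most $1/\delta$. Labels follow $p$ in both populations. The excess test loss of $f$ is

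$$\mathcal E_{P,\sigma}(f)=\mathbb E_{x\sim P_w,\;y\sim p(\cdot|x)}\big[l(f(x),y)-l(h(x),y)\big].$$

The adversary's strategy set is an arbitrary set $\mathcal S$ of scenarios, known to the learner.

### 3.1. Expressing Prior Knowledge

The game of Wen et al. corresponds to $\mathcal S=\mathcal W\times\mathcal P\times\Theta$. Here $\mathcal W$ holds the reweighing functions, rescaled into $[0,1]$, $\mathcal P$ holds all conditionals, and $\Theta$ is the model class. Shrinking $\mathcal P$ expresses a limit on the misspecification.

We do not require a product. A union of products expresses a doubly robust assumption, such as "either the model is correct or the shift is simple". Other sets tie the shift to the misspecification, as when both are driven by the same unrecorded attribute.

### 3.2. Learners with and without Test Data

**Definition 1** (Corrector). *An $(n,m,\epsilon,\delta)$-corrector for $\mathcal S$ is a map $A$ that receives $P$, a sample $S$ of $n$ labelled examples from $P\times p$, and a sample $U$ of $m$ inputs from $P_w$. It returns a predictor such that*

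$$\mathbb E\,\mathcal E_{P,\sigma}\big(A(P;S;U)\big)\le\epsilon$$

*for every finitely supported $P$ and every $\sigma=(w,p,h)\in\mathcal S$ with $P(w)\ge\delta$.*

The corrector knows $P$ exactly, may leave the model class, and may use the test sample in any way. Allowing all this only strengthens our main theorem.

A *blind learner* receives only labelled and unlabelled samples from the training distribution. Its goal is the following.

**Definition 2** (Approximately Dominant Strategy). *A predictor $f$ is $(\epsilon,\xi)$-dominant at $(P,p)$ if*

$$\mathcal E_{P,\sigma}(f)\le\epsilon+\frac{\xi}{P(w)}$$

*for every $\sigma=(w,p,h)\in\mathcal S$ that has conditional $p$ and $P(w)>0$.*

For $\mathcal S=\mathcal W\times\mathcal P\times\Theta$ and $\epsilon=\xi=0$, this is the dominant strategy of Wen et al., except that $f$ need not lie in $\Theta$.

## 4. Relating Covariate Shift Correction to Model Revision

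This section states and discusses our results. The proofs of the two theorems are in Appendices A and B.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Let $n,m\ge1$, $\epsilon\in[0,1]$ and $\delta\in(0,1/2]$, and suppose $\mathcal S$ has an $(n,m,\epsilon,\delta)$-corrector. Put*

$$d=\min\{r,\delta^{-2}\},\qquad N=n\,(m/\delta)^{C_1d}.$$

*For each $\beta\in(0,1)$ there is a blind learner that uses at most $N\ln(e/\beta)$ labelled training examples and $N^2\ln(e/\beta)$ unlabelled training inputs. For every $P$ and $p$, its output is $(\epsilon,21\delta)$-dominant at $(P,p)$ with probability at least $1-\beta$.*

The error $\epsilon$ is not multiplied by any constant, so the theorem is informative even when the best achievable excess loss is large. The guarantee also changes form. The corrector is only assumed to succeed in expectation, for one test distribution at a time. The blind learner's single output succeeds for all of them, including one chosen after that output is revealed.

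**Corollary 4.** *For every $\mathcal S$ and $\epsilon\in[0,1)$, the following are equivalent.*

*(a) For all $\epsilon'>\epsilon$ and $\delta>0$, there is an $(n,m,\epsilon',\delta)$-corrector for some finite $n$ and $m$.*

*(b) For all $\epsilon'>\epsilon$ and $\xi,\beta>0$, some blind learner finds an $(\epsilon',\xi)$-dominant predictor with probability at least $1-\beta$, from a sample whose size does not depend on $(P,p)$.*

*Proof.* Theorem 3 gives (a) ⇒ (b). Conversely, a blind learner as in (b) is a corrector with error at most $\epsilon'+\xi/\delta+\beta$, which can be made arbitrarily close to $\epsilon$. □

In summary:

> Finite samples suffice to correct the shift
> ⇔ An approximately dominant strategy can be learned from training data alone.

The proof of Theorem 3 puts a prior on scenarios and has three steps.

1. We give the learner a short string of advice about the scenario. Afterwards, the selection of fresh inputs into the test population looks like independent coin flips with predictable biases.
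2. We draw several scenarios from the posterior and cut $\mathcal X$ into cells on which all their predicted biases are nearly constant. Within a cell, a test sample from any of these scenarios looks like a sample of training inputs. Running the corrector on training inputs therefore yields one predictor that serves them all.
3. We pass from several scenarios to the whole posterior, which removes the advice. For convex losses $r+1$ scenarios suffice, by the fractional Helly theorem. For general losses about $\delta^{-2}$ suffice, by averaging.

The number of cells is exponential in the number of scenarios drawn, which produces the exponent $d$. No other argument can avoid it.

**Theorem 5.** *There are absolute constants $c_2,C_2>0$ with the following property. Let $r\in\mathbb N\cup\{\infty\}$ and $\delta\in(0,1/2]$ satisfy $d=\min\{r,\delta^{-2}\}\ge C_2$, and let $m\ge\delta^{-C_2}$ be an integer. Then there is a problem with finite $\mathcal X$ and $\mathcal Y$, and a loss of convex dimension at most $r$, such that:*

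*(a) it has an $(m,m,\delta,\delta)$-corrector;*

*(b) every blind learner that finds a $(\delta,21\delta)$-dominant predictor with probability at least $1-\delta$ needs at least $(m/\delta)^{c_2d}$ labelled examples, even if $P$ is known to be uniform.*

## 5. Studies on Toy Problems

Three examples with binary labels and the 0–1 loss show what Theorem 3 cannot do without. In each, $\Theta$ consists of the two constant classifiers.

### 5.1. The Model Must Be Revised

Take two equally likely inputs with opposite labels, and let the adversary select either one. Correction is easy. However, each constant classifier has excess loss $1$ against one of the two selections. The blind learner must therefore be allowed to leave $\Theta$.

### 5.2. Exact Weights Are Worth More than Any Test Sample

Let $\mathcal X$ be infinite, and allow all deterministic labellings and all indicator weights. A learner that is told $w$ succeeds by a weighted majority vote.

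Now take $P$ uniform on $K$ points with random labels. A blind learner with $N$ labels has expected error at least $(1-N/K)/2$ under $P$. This error is the sum of $P(w)\mathcal E_{P,\sigma}$ over the two scenarios that select one class and compete with the corresponding constant. As $K$ is arbitrary, blind learning is impossible. By Corollary 4 so is correction, as in Ben-David & Urner (2012). Thus Theorem 3 does not extend to learners that know $w$ exactly.

### 5.3. The Corrector Must Also Work on Subpopulations

For a known, finitely supported $P$, our proof invokes the corrector only on conditional distributions $P(\cdot\,|\,C)$. A guarantee for $P$ alone is not enough.

Let $P$ be uniform on $\{0,1\}\times\{1,\dots,4K\}$. The label of $(b,i)$ is $b$, except that it is flipped when $i$ lies in an unknown set $E$ of size $K$. The adversary may select a half $\{b=0\}$ or $\{b=1\}$, or a set $\{i\in E'\}$ with $|E'|=K$.

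One test point $(b,i)$ achieves zero excess loss: predict the constant $b$. This constant is optimal on its half, and both constants have error $1/2$ on the other sets.

For a blind learner with $N$ labels, choose $E$ at random. Let $\alpha$ be the probability that it predicts $b$ at a random $(b,i)$. Up to $O(N/K)$, this probability is unchanged by conditioning on whether $i\in E$. The excess loss is then $(1-\alpha)/2$ on average over the halves, and $\alpha-1/2$ when $E'=E$. One of these is at least $1/6-O(N/K)$.

## 6. Conclusions

Among methods with distribution-free guarantees, model revision can always replace covariate shift correction from a finite test sample. The worst-case cost in labels is a power of $m/\delta$, governed by the dimension of the prediction space and the accuracy. Our lower bound uses prior knowledge that ties the shift to the misspecification. We leave open whether the exponent can be reduced for product sets $\mathcal W\times\mathcal P\times\Theta$.

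## Appendix A

### Proof of Theorem 3

For $\sigma=(w,p,h)$, define the *cost*

$$c_\sigma(x,t)=w(x)\sum_yp(y|x)\big[l(t,y)-l(h(x),y)-\epsilon\big].$$

We have $-2\le c_\sigma(x,t)\le w(x)\le1$, and changing $t$ changes the cost by at most $1$. Moreover,

$$\mathbb E_{x\sim P}\,c_\sigma(x,f(x))=P(w)\big(\mathcal E_{P,\sigma}(f)-\epsilon\big).\tag{1}$$

So the corrector $A$ has expected cost at most $0$ when $P(w)\ge\delta$, and every predictor has cost at most $\delta$ when $P(w)<\delta$. We let $A$ return a fixed default predictor if either of its samples is too short.

**The Bayesian setting.** Fix a finitely supported $P$ and a finitely supported prior on $\mathcal S$. Draw $\sigma$ from the prior, and then an i.i.d. sequence of labelled examples from $P\times p$. Let $D_i$ be the first $i$ examples. Whenever $x$ appears free in an expectation, it is an independent draw from $P$.

The construction has four inputs, to be chosen later:

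- integers $q\ge2$ and $L_0\ge1$;
- a number $\eta\in(0,\delta]$;
- Euclidean feature vectors $u_\sigma(x)$, with first coordinate $w(x)$ and $|u_\sigma(x)|^2\le R$ for some $R\ge1$.

Define, in order,

$$\begin{gathered}k=\lceil m/\delta^2\rceil,\quad \tau=\delta/k,\quad L=L_0(1+1/\tau)^q,\quad \rho=\eta/L,\quad \eta_0=\eta\rho/k,\\ H=(k+2)R/\eta_0^2,\quad B=\lceil qH/\eta^2\rceil,\quad n'=\lceil n/(\rho\eta)\rceil,\quad T=(2B+1)n'.\end{gathered}\tag{2}$$

We use two lemmas, proved after the main argument. The first supplies advice after which $T$ more examples and $k+2$ more bits hardly help in predicting $u_\sigma$.

**Lemma 6.** *There are a time $i_0\le TR/\eta_0^2$ and a function $a=a(\sigma,D_{i_0})$ with at most $2^H$ values, such that $\bar u=\mathbb E[u_\sigma\mid a,D_{i_0}]$ has the following property.*

*Let $\omega$ be independent of $\sigma$ and the data. Let $\mu\in\{0,1\}^{k+2}$ be determined by $(\sigma,D_{i_0+T},\omega)$. Let $\phi$ be a vector-valued function on $\mathcal X$, determined by $(a,D_{i_0+T},\omega,\mu)$, with $|\phi|\le1$ everywhere. Then*

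$$\big|\mathbb E\langle\phi(x),\,u_\sigma(x)-\bar u(x)\rangle\big|\le\eta_0.$$

By the chain rule for mutual information, there is a time $i_1$ with $i_0+Bn'\le i_1<i_0+2Bn'$ and

$$I\big(a;\text{example }i_1+1\mid D_{i_1}\big)\le\frac{H}{Bn'}\le\eta^2.\tag{3}$$

Write $D=D_{i_1}$. Given $D$, draw *replicas* $\sigma_1,\dots,\sigma_q$ independently from the posterior of $\sigma$. Put

$$a_j=a(\sigma_j,D_{i_0}),\qquad \Lambda=(D_{i_0},a_1,\dots,a_q).$$

For any fixed $j$, the pair $(\sigma_j,D)$ has the law of $(\sigma,D)$. We may therefore take $\sigma_j=\sigma$ and generate the other replicas from $D$ and independent randomness $\omega$. This is how we apply Lemma 6 to replica $j$.

The second lemma gives one predictor that serves all replicas.

**Lemma 7.** *Let $\lambda=(\lambda_1,\dots,\lambda_q):\mathcal X\to[0,1]^q$ be determined by $\Lambda$ and take at most $L_0$ values. There is a predictor $f^\circ$, determined by $(D,a_1,\dots,a_q)$, such that for every $j$,*

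$$\mathbb E\big[\lambda_j(x)\,c_{\sigma_j}(x,f^\circ(x))\big]\le3\delta\,\mathbb E\lambda_j(x)+11\eta.$$

#### Proof of Main Theorem

We first find a predictor $\tilde f$, determined by $D$ alone, with

$$\mathbb E\,c_\sigma(x,\tilde f(x))\le17\delta.\tag{4}$$

**General losses.** Take $q=\lceil\delta^{-2}\rceil$, $\eta=\delta$, $u_\sigma=w$, $R=L_0=1$ and $\lambda_j\equiv1$. Define

$$\hat c_j(x,t)=\mathbb E[c_{\sigma_j}(x,t)\mid D,a_j],\qquad \hat c(x,t)=\mathbb E[c_\sigma(x,t)\mid D],$$

for each fixed $x$ and $t$. Let $\tilde f(x)$ minimize the continuous function $\hat c(x,\cdot)$. The replicas are independent given $D$, so Lemma 7 gives $\mathbb E\,\hat c_j(x,f^\circ(x))\le14\delta$ for each $j$.

Fix $(D,x)$ and put

$$\nu_j(y)=\mathbb E[w_j(x)p_j(y|x)\mid D,a_j],\qquad \nu=\mathbb E[\nu_j\mid D],\qquad \bar\nu=\frac1q\sum_j\nu_j,$$

where $w_j$ and $p_j$ belong to $\sigma_j$. Then $\hat c(x,t)-\frac1q\sum_j\hat c_j(x,t)$ equals $\sum_y(\nu-\bar\nu)(y)\,l(t,y)$, plus a term that does not depend on $t$ and has mean zero. Hence

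$$\mathbb E\,c_\sigma(x,\tilde f(x))\le\mathbb E\,\hat c(x,f^\circ(x))\le14\delta+\mathbb E\|\bar\nu-\nu\|_1.$$

To bound the last term, let $\pi=\mathbb E[p(\cdot|x)\mid D]$ and $\pi_j=\mathbb E[p_j(\cdot|x)\mid D,a_j]$. Note that $\nu_j\le\pi_j$. Split

$$\nu_j=\min\{\nu_j,\pi\}+(\nu_j-\pi)_+.$$

Given $(D,x)$, the first parts are i.i.d., with $y$-th coordinate in $[0,\pi(y)]$. Their average has expected $\ell_1$ distance at most $\sum_y\pi(y)/(2\sqrt q)\le\delta/2$ from its mean.

Each second part has mass at most $\mathrm{TV}(\pi_j,\pi)$. By (3) and Pinsker's inequality, this has expectation at most $\delta$. So the second parts contribute at most $2\delta$, and (4) follows.

**Convex losses with $r\le\delta^{-2}$.** We begin by discretizing the predictions. Pass to the affine hull of $\mathcal T$. By John's theorem we may choose coordinates in which $\mathcal T$ contains the unit ball and lies in the ball of radius $r$, both centred at $0$.

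The $\delta$-neighbourhood of $(1-\delta)\mathcal T$ lies in $\mathcal T$. Each $l(\cdot,y)$ is convex with values in $[0,1]$, so it is $(1/\delta)$-Lipschitz on $(1-\delta)\mathcal T$. Also $l((1-\delta)t,y)\le l(t,y)+\delta$. Let $\mathcal T_0$ be a $\delta^2$-net of $(1-\delta)\mathcal T$ of size at most $(3r/\delta^2)^r$. Every $t\in\mathcal T$ then has a *rounding* $t'\in\mathcal T_0$ with

$$l(t',y)\le l(t,y)+2\delta\quad\text{for all }y.$$

Take

$$\begin{gathered}q=r+1,\qquad \eta=\frac{\delta^{q+1}}{12q},\qquad L_0=(\lceil q/\delta\rceil+1)^q,\\ u_\sigma(x)=\big(w(x),(c_\sigma(x,t))_{t\in\mathcal T_0}\big),\qquad R=1+4|\mathcal T_0|.\end{gathered}$$

Let $\bar c_j(x,t)=\mathbb E[c_{\sigma_j}(x,t)\mid a_j,D_{i_0}]$, which is convex and continuous in $t$. Define

$$K_j(x)=\{t\in\mathcal T:\bar c_j(x,t)\le8\delta\},\qquad \Gamma=\Big\{x:\bigcap_jK_j(x)=\emptyset\Big\}.$$

For $x\in\Gamma$, the minimax theorem gives a probability vector $\lambda(x)$ with $\sum_j\lambda_j(x)\bar c_j(x,t)>8\delta$ for all $t$. Replace it by a probability vector within $\ell_1$ distance $\delta$ whose entries are multiples of $1/\lceil q/\delta\rceil$. The sum remains at least $6\delta$. Put $\lambda(x)=0$ outside $\Gamma$. This $\lambda$ is determined by $\Lambda$ and takes at most $L_0$ values.

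Let $f^\circ$ be given by Lemma 7, and let $f'(x)$ be the rounding of the mean of $f^\circ(x)$. Summing over $j$ and using Jensen's inequality,

$$\mathbb E\sum_j\lambda_j(x)\,c_{\sigma_j}(x,f'(x))\le5\delta\,\mathbb EP(\Gamma)+11q\eta.$$

For each $j$, apply Lemma 6 with $\phi(x)$ equal to $\lambda_j(x)$ times the coordinate vector indexed by $f'(x)$. This replaces $c_{\sigma_j}$ by $\bar c_j$ at a cost of $\eta_0\le\eta$. Therefore $6\delta\,\mathbb EP(\Gamma)\le5\delta\,\mathbb EP(\Gamma)+12q\eta$, that is,

$$\mathbb EP(\Gamma)\le\delta^q.\tag{5}$$

We now use the fractional Helly theorem (Kalai, 1984). Suppose that, in a finite family of convex sets in $\mathbb R^r$, all but a fraction $\psi$ of the $(r+1)$-element subfamilies have a common point. Then some point lies in at least a fraction $1-\psi^{1/(r+1)}$ of the sets. By repeating sets and passing to the limit, the same holds for $r+1$ independent draws from a finitely supported distribution on convex subsets of $\mathcal T$. Empty sets are handled by replacing their copies with distinct points outside $\mathcal T$.

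Given $(D,x)$, the sets $K_j(x)$ are such draws, with $\psi=\Pr(x\in\Gamma\mid D,x)$. So some $t$, determined by $(D,x)$, satisfies $\Pr(t\notin K_1(x)\mid D,x)\le\psi^{1/q}$. Let $\tilde f(x)$ be its rounding. By (5) and Jensen's inequality,

$$\mathbb E\,\bar c_1(x,\tilde f(x))\le8\delta+\mathbb E\psi^{1/q}+2\delta\le11\delta.$$

Another application of Lemma 6 gives $\mathbb E\,c_\sigma(x,\tilde f(x))\le12\delta$, which proves (4).

**Counting examples.** Use the convex construction if $r\le\delta^{-2}$, and the general one otherwise. Then $q\le2d$, and $L_0$, $R$ and $1/\eta$ are at most $\delta^{-O(d)}$. By (2),

$$i_1\le N_0:=\lceil T(1+R/\eta_0^2)\rceil\le n\,(m/\delta)^{O(d)}.$$

The number $N_0$ depends on neither $P$ nor the prior.

**Removing the prior.** Identify a randomized prediction with its loss vector in $[0,1]^{\mathcal Y}$. These vectors form a compact convex set in the product topology. So do the learners, which assign such a vector to each pair consisting of a sample of size $N_0$ and an input.

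For each $\sigma$, the expected cost is affine in the learner, and it is continuous by dominated convergence. We have proved (4) for every finitely supported prior. The minimax theorem (Sion, 1958) therefore gives, for each finitely supported $P$, a learner $G_P$ with expected cost at most $17\delta$ for every $\sigma\in\mathcal S$.

**Removing knowledge of $P$.** Now let $P$ be arbitrary. To predict at $x$, form a pool of $N_1=\lceil(N_0+1)^2/\delta\rceil$ inputs. It consists of the $N_0$ labelled inputs, $x$ itself, and further unlabelled training inputs. Let $\hat P$ be its empirical distribution. Run $G_{\hat P}$ on the labelled examples and evaluate the result at $x$. This defines a predictor $f_1$.

If $x\sim P$, the pool is i.i.d. Given the pool as a multiset, the labelled inputs and $x$ are a sample from it without replacement. They can be coupled to equal an i.i.d. sample from $\hat P$, except with probability $(N_0+1)^2/(2N_1)\le\delta/2$. In both cases the labels are drawn independently from $p$. Costs lie in an interval of length $3$, so

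$$\mathbb E\,c_\sigma(x,f_1(x))\le19\delta\quad\text{for every }P\text{ and every }\sigma\in\mathcal S.\tag{6}$$

**All scenarios at once.** Let $\hat f$ be the uniform mixture of $J=\lceil\delta^{-2}\ln(e/\beta)\rceil$ independent copies of $f_1$. Let $l^*(x,y)=\mathbb E\,l(f_1(x),y)$, with the expectation over the training data. This function depends on $(P,p)$ but not on $w$ or $h$. Put

$$\Delta=\sum_{x,y}P(x)p(y|x)\,\big|l(\hat f(x),y)-l^*(x,y)\big|.$$

Then $\mathbb E\Delta\le1/(2\sqrt J)$, and changing one copy changes $\Delta$ by at most $1/J$. By McDiarmid's inequality, $\Delta\le2\delta$ with probability at least $1-\beta$.

On this event, (6) and $0\le w\le1$ show that $\hat f$ has cost at most $21\delta$ in every scenario with conditional $p$. By (1), it is $(\epsilon,21\delta)$-dominant. The learner uses $JN_0$ labelled examples and at most $JN_1$ unlabelled inputs, which are within the stated bounds for large enough $C_1$. □

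#### Proof of Lemma 6

Start with $i_0=0$ and constant $a$. Consider the potential $\mathbb E|u_\sigma(x)-\bar u(x)|^2$, which lies in $[0,R]$.

Suppose the stated property fails. Then it fails for some fixed value of $\omega$. With this value fixed, let $\bar u'=\mathbb E[u_\sigma\mid a,\mu,D_{i_0+T}]$. Since $\phi$ is determined by $(a,\mu,D_{i_0+T})$,

$$\eta_0<\big|\mathbb E\langle\phi(x),\bar u'(x)-\bar u(x)\rangle\big|\le\big(\mathbb E|\bar u'(x)-\bar u(x)|^2\big)^{1/2}.$$

Replace $i_0$ by $i_0+T$ and $a$ by $(a,\mu)$. By Pythagoras' theorem, the potential drops by more than $\eta_0^2$. This can happen at most $R/\eta_0^2$ times, and each time adds $T$ examples and $k+2$ bits. □

#### Proof of Lemma 7

**Construction.** Let $s_j(x)=\mathbb E[w_j(x)\mid a_j,D_{i_0}]$ for each $x$, and let $\bar s_j=\tau\lfloor s_j/\tau\rfloor$. The *cells* are the level sets of $(\lambda,\bar s_1,\dots,\bar s_q)$. They are determined by $\Lambda$, and there are at most $L$ of them. Call a cell $C$ *heavy* if $P(C)\ge\rho$, and write $P_C=P(\cdot\,|\,C)$.

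Split examples $i_0+1,\dots,i_0+Bn'$ into blocks $S_1,\dots,S_B$ of length $n'$. All are contained in $D$. Let $S_g[C]$ be the first $n$ examples of $S_g$ whose inputs lie in $C$. On a heavy cell $C$, define $f^\circ$ as the mixture of

$$A\big(P_C;\,S_g[C];\,U^\circ\big)$$

over a uniform $g\in\{1,\dots,B\}$ and an independent $U^\circ\sim P_C^m$. On the other cells, use the default predictor.

**Easy cells.** Fix $j$, identify $\sigma_j$ with $\sigma=(w,p,h)$, and write $s=s_j$ and $\bar s=\bar s_j$. All auxiliary randomness below is included in $\omega$.

The cells that are not heavy have total mass at most $L\rho=\eta$, so they contribute at most $\eta$.

Let $F$ be the union of the heavy cells with $\bar s<\delta$. On $F$ we have $s\le2\delta$. Since $c_\sigma\le w$, Lemma 6 shows that $F$ contributes at most

$$\mathbb E[(\lambda_j1_Fw)(x)]\le\mathbb E[(\lambda_j1_Fs)(x)]+\eta_0\le2\delta\,\mathbb E[(\lambda_j1_F)(x)]+\eta.$$

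For the remaining cells, choose a random cell $C$ with probability $P(C)$ given $\Lambda$. Put

$$\chi=\lambda_j(C)\,1\{P(C)\ge\rho,\ \bar s(C)\ge\delta\},\qquad c_C(f)=\sum_xP_C(x)\,c_\sigma(x,f(x)).$$

It suffices to prove

$$\mathbb E[\chi\,c_C(f^\circ)]\le3\delta\,\mathbb E\chi+9\eta.\tag{7}$$

Draw a uniform block index $g$ and independent $Z_1,\dots,Z_k\sim P_C$. For $b\in\{0,1\}^k$, let $U(b)$ consist of the first $m$ points $Z_i$ with $b_i=1$. Put

$$f_b=A\big(P_C;S_g[C];U(b)\big),\qquad \Psi(b)=\mathbb E[\chi\,c_C(f_b)].$$

We compare three random strings. Using independent uniform variables $V_i\in[0,1]$, define

$$b_i^{\rm real}=1\{V_i\le w(Z_i)\},\qquad b_i^{\rm sim}=1\{V_i\le s(Z_i)\},\qquad b_i^{\rm flat}=1\{V_i\le\bar s(C)\}.$$

**Step 1: the corrector succeeds on a real test sample.** The cell depends on the blocks, but only through $(a_1,\dots,a_q)$. Given $(\sigma,D_{i_0})$ the blocks are independent, so

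$$\sum_{g=1}^BI(S_g;a_1,\dots,a_q\mid\sigma,D_{i_0})\le I(S_1,\dots,S_B;a_1,\dots,a_q\mid\sigma,D_{i_0})\le qH.$$

By Pinsker's inequality, the law of $(\sigma,\Lambda,S_g)$ for uniform $g$ is within total variation $\sqrt{qH/(2B)}\le\eta$ of the law in which $S_g$ is a fresh block from $P\times p$. The variable $\chi\,c_C(f_{b^{\rm real}})$ is generated from this triple and independent randomness, and it lies in $[-2,1]$. So using a fresh block changes its expectation by at most $3\eta$.

With a fresh block, condition on $(\sigma,\Lambda,C)$, where $C$ is heavy. If $P_C(w)<\delta$, the cost is at most $\delta$.

Otherwise, extend the block and the sequence $(Z_i,V_i)$ indefinitely. This produces independent samples of sizes $n$ and $m$ from $P_C\times p$ and $(P_C)_w$. On these, $A$ has expected cost at most $0$. By Markov's inequality for the waiting times, an extension is needed with probability at most

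$$\frac n{\rho n'}+\frac m{\delta k}\le\eta+\delta.$$

Changing the predictor changes the cost by at most $1$. Hence

$$\Psi(b^{\rm real})\le\delta\,\mathbb E\chi+4\eta.\tag{8}$$

**Step 2: the test sample can be simulated.** We first express the cost through one more example and two more bits.

Let $(x^*,y^*)$ be the first of examples $i_1+1,\dots,i_1+n'$ whose input lies in $C$. These examples belong to $D_{i_0+T}$ but not to $D$. On a heavy cell, $(x^*,y^*)$ exists with probability at least $1-\eta$, and it is then a fresh draw from $P_C\times p$.

Draw independent bits $e_1$ and $e_2$ with means $w(x^*)$ and $l(h(x^*),y^*)$. Put

$$W(b)=\chi\,e_1\big[l(f_b(x^*),y^*)-e_2-\epsilon\big].$$

If $(x^*,y^*)$ does not exist, put $e_1=e_2=W(b)=0$. Then $|\mathbb EW(b)-\Psi(b)|\le2\eta$ for both $b=b^{\rm real}$ and $b=b^{\rm sim}$.

Let $b^{(i)}$ take its first $i$ bits from $b^{\rm real}$ and the rest from $b^{\rm sim}$. Let $\partial_i(z)$ be the change in $W(b^{(i)})$ when $Z_i$ is set to $z$ and the $i$-th bit is switched from $0$ to $1$. Then $|\partial_i|\le1$, and $\partial_i=0$ unless $C$ is heavy. The function $\partial_i$ does not involve $Z_i$ or $V_i$. Integrating these out,

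$$\mathbb EW(b^{(i)})-\mathbb EW(b^{(i-1)})=\mathbb E\left[\frac{1_C(x)\,\partial_i(x)}{P(C)}\big(w(x)-s(x)\big)\right].$$

Both $C$ and $\partial_i$ are determined by $(a,D_{i_0+T},\omega)$ and the message

$$\mu=(e_1,e_2,b_1^{\rm real},\dots,b_{i-1}^{\rm real}),$$

which has at most $k+2$ bits. Apply Lemma 6, with $\rho1_C\partial_i/P(C)$ as the first coordinate of $\phi$ and zeros elsewhere. The right-hand side has absolute value at most $\eta_0/\rho=\eta/k$. Summing over $i$ gives

$$\Psi(b^{\rm sim})\le\Psi(b^{\rm real})+5\eta.\tag{9}$$

**Step 3: the simulated sample is nearly a sample of training inputs.** Condition on $(\sigma,D,\Lambda,C,g)$, with $\chi>0$. The strings $b^{\rm sim}$ and $b^{\rm flat}$ differ with probability at most $k\tau=\delta$.

The string $b^{\rm flat}$ is independent of the $Z_i$. Since $\bar s(C)\ge\delta$, it has fewer than $m$ ones with probability at most $m/(\delta k)\le\delta$. So $U(b^{\rm sim})$ can be coupled to equal $U^\circ\sim P_C^m$, except with probability $2\delta$. Therefore

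$$\mathbb E[\chi\,c_C(f^\circ)]\le\Psi(b^{\rm sim})+2\delta\,\mathbb E\chi.$$

Together with (8) and (9), this proves (7). □

## Appendix B

### Proof of Theorem 5

Notation in this appendix is independent of Appendix A. Put $q=\lfloor d/1200^2\rfloor$, $M=100q$ and $R=400M$. Let $K$ be a prime in $[m^{1/4},2m^{1/4}]$. For large enough $C_2$,

$$q\ge1,\qquad R\le r,\qquad \delta\le\frac1{120\sqrt M},\qquad K>M.$$

**Label patterns.** There is a matrix $Z\in\{\pm1\}^{R\times M}$ such that

$$\tfrac12\|\lambda\|_2\le\tfrac1R\|Z\lambda\|_1\le\tfrac32\|\lambda\|_2\quad\text{for all }\lambda\in\mathbb R^M.\tag{10}$$

Indeed, take independent random signs. For unit $\lambda$, Khintchine's inequality puts the mean of $\|Z\lambda\|_1/R$ in $[1/\sqrt2,1]$. By symmetrization and contraction, the expected largest deviation from the mean over unit $\lambda$ is at most $4\sqrt{M/R}=1/5$.

Write $z_1,\dots,z_M$ for the columns, and $\langle t,z\rangle=\frac1R\sum_it_iz_i$. Applying (10) to sums and differences of two coordinate vectors gives

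$$|\langle z_u,z_v\rangle|<1/3\quad\text{for }u\ne v.$$

Put $\gamma=1/(2\sqrt q)=5/\sqrt M$. A probability vector with at most $q$ nonzero entries has Euclidean norm at least $1/\sqrt q$. By (10) and the minimax theorem, every nonempty $V\subseteq\{1,\dots,M\}$ with $|V|\le q$ therefore has a vector $t_V\in[-1,1]^R$ with

$$\langle t_V,z_v\rangle\ge\gamma\quad\text{for all }v\in V.\tag{11}$$

**The problem.** This is multilabel prediction in which each example reveals one coordinate of the label vector. Let

$$\mathcal T=[-1,1]^R,\qquad \mathcal Y=\{1,\dots,R\}\times\{\pm1\},\qquad l(t,(i,e))=\frac{1-et_i}2.$$

Let $\mathcal X$ be the set of polynomials over $\mathbb F_K$ of degree at most $q$ with zero constant term, so that $|\mathcal X|=K^q$. Identify $\mathbb F_K$ with $\{0,\dots,K-1\}$, and put

$$s_v(x)=2^{-x(v)/K}\in(1/2,1]\quad\text{for }v=1,\dots,M.$$

There is one scenario for each $v\in\{1,\dots,M\}$ and each $b:\mathcal X\to\{\pm1\}$:

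- the label of $x$ is $(i,\,b(x)Z_{iv})$, with $i$ uniform;
- the weight is $w(x)=s_v(x)(1+b(x))/2$;
- the competitor is the constant prediction $\gamma z_v$.

Test inputs have $b(x)=1$. At such an input, the prediction $t$ has excess loss

$$\big(\gamma-\langle t,z_v\rangle\big)/2.\tag{12}$$

#### Proof of Part (a)

By (11) and (12), it suffices to find, with probability at least $1-\delta$, a set $V\ni v$ of size at most $q$. The corrector then outputs the constant $t_V$.

Let $Q_u=s_uP/P(s_u)$. Let $\mathcal C$ consist of $\mathcal X$, the sets $\{x:Q_u(x)>Q_{u'}(x)\}$ for all $u,u'$, and the singletons of $P$-mass at least $1/2$. Let $\Phi=\{s_u1_E:u\le M,\ E\in\mathcal C\}$. The corrector knows all of these.

From the test sample, it estimates $P_w(E)$ for all $E\in\mathcal C$. From the labelled examples $(x,(i,e))$, it estimates

$$\theta(\phi,u)=\mathbb E[\phi(x)\,e\,Z_{iu}]=P(\phi b)\,\langle z_v,z_u\rangle$$

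for all $\phi\in\Phi$ and all $u$.

Put $\zeta=1/(3000Kq)$. By Hoeffding's inequality, $O(\zeta^{-2}\log(M/\delta))$ examples of each kind make all estimates $\zeta$-accurate with probability at least $1-\delta$. This number is at most $m$ for large enough $C_2$. Assume from now on that the estimates are accurate.

*Case 1: some estimate of a $\theta(\phi,u)$ has absolute value at least $4\zeta$.* Take the pair $(\phi,u)$ with the largest absolute estimate, and return $V=\{u\}$. We have $|\theta(\phi,u)|\ge3\zeta$. If $u\ne v$, then

$$|\theta(\phi,v)|\ge3|\theta(\phi,u)|\ge|\theta(\phi,u)|+6\zeta,$$

which contradicts the choice of the pair. So $u=v$.

*Case 2: there is no such estimate.* Then $|P(\phi b)|\le5\zeta$ for all $\phi\in\Phi$. In particular, no point has $P$-mass at least $1/2$, since such a point would give a value of at least $1/4$. For $E\in\mathcal C$,

$$P_w(E)=\frac{P(s_v1_E)+P(s_v1_Eb)}{P(s_v)+P(s_vb)},$$

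and so

$$|P_w(E)-Q_v(E)|\le\frac{10\zeta}{1/2-5\zeta}\le40\zeta.$$

Let $V$ be the set of $u$ for which $Q_u(E)$ is within $41\zeta$ of the estimate of $P_w(E)$ for all $E\in\mathcal C$. Then $v\in V$, and every $u\in V$ has $\mathrm{TV}(Q_u,Q_v)\le82\zeta$.

Fix $u\in V\setminus\{v\}$. The ratio $Q_u(x)/Q_v(x)$ is a constant times $2^{(x(v)-x(u))/K}$. At most one value of the integer $x(v)-x(u)$ puts this ratio within $1/(4K)$ of $1$. By Markov's inequality, the other values have $Q_v$-mass at most $8K\cdot82\zeta$. Since $P\le2Q_v$, they have $P$-mass at most $1312K\zeta<1/(2q)$.

Suppose $V$ had $q$ elements besides $v$. The corresponding $q$ differences $x(v)-x(u)$ would all be constant on a set of $P$-mass greater than $1/2$. For $x$ and $x'$ in this set, the polynomial $x-x'$ takes the same value at $q+1$ points. It is therefore constant, and hence zero. So the set is a single point, which we have excluded. Thus $|V|\le q$. □

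#### Proof of Part (b)

Let $P$ be uniform. Draw $v$ uniformly, and let the $b(x)$ be independent uniform signs. Consider a blind learner with $N$ labelled examples, where

$$(N+1)^2\le\frac{K^q}{10\sqrt M}.\tag{13}$$

Let $\hat f$ be its output, let $x\sim P$, and let $t$ be the mean of $\hat f(x)$.

Except with probability $1/(20\sqrt M)$, the $N$ labelled inputs and $x$ are all distinct. On that event the observed signs are independent and uniform, so $(x,t)$ is independent of $(v,b(x))$. By (12) and (10), the conditional expectation of $w(x)$ times the excess loss at $x$ is then

$$\frac1{4M}\sum_vs_v(x)\big(\gamma-\langle t,z_v\rangle\big)\ge\frac14\left(\frac\gamma2-\frac3{2\sqrt M}\right)=\frac1{4\sqrt M}.$$

On the complementary event, the weighted excess loss is at least $-1/2$. Hence

$$\mathbb E\big[P(w)\,\mathcal E_{P,\sigma}(\hat f)\big]\ge\frac1{5\sqrt M}\ge24\delta,$$

where the product is read as $0$ when $P(w)=0$.

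A learner that is $(\delta,21\delta)$-dominant with probability at least $1-\delta$ would make this expectation at most $23\delta$. Such a learner must therefore violate (13). Since $K\ge m^{1/4}$ and $m\ge\delta^{-C_2}$, it has $N\ge m^{q/16}-1$. This is at least $(m/\delta)^{c_2d}$ for a suitable absolute constant $c_2>0$. □
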